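\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\title{Nonsmooth optimization over time-varying networks\\ with unbounded delays: the exact network condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In distributed gradient descent over an unreliable network, each agent updates its own block of the decision vector using outdated copies of the other blocks. For smooth objectives, mild moment bounds on the delays are known to suffice for convergence. We determine exactly when the same iteration minimizes nonsmooth convex objectives. The delays are stationary and ergodic with finite moments, and may be unbounded. We call a network balanced if the causal history of the information used by an agent has the same law for all agents, up to a shift of time. Over a balanced network, the iteration with standard diminishing step sizes minimizes every coercive Lipschitz convex objective almost surely. Over every other network there is a polyhedral convex objective on which it diverges to infinity almost surely, from every initial point and for every nonincreasing, nonsummable step-size sequence. In particular, if each agent uses the current value of its own block, then any delay of positive probability is fatal for some objective.
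\end{abstract}

\section{INTRODUCTION}

The agents of a multi-agent system often have to minimize a common cost while each of them controls only a part of the decision vector. When they communicate over lossy wireless links, every agent works with its own outdated picture of the system. It is then basic to ask what the network must provide, and for which costs.

We study this question for the problem
\[
\min_{x=(x_1,\dots,x_D)} F(x),\qquad F(x)=\E_\xi f(x,\xi),
\]
where agent-$i$ controls $x_i$. Ramaswamy, Redder and Quevedo \cite{RRQ} analyze the natural algorithm, in which each agent descends along its own partial derivative, evaluated at the latest estimates it holds. They aim for weak conditions on the network together with a large class of objectives, and they allow unbounded delays and locally Lipschitz gradients. This line of work goes back to \cite{TBA,Bor}. It was extended to dependent communication in \cite{RRK1}, and to delays with a single finite moment of arbitrary order in \cite{RRK2}. All these results need a smooth objective, and all give sufficient conditions on the \emph{size} of the delays.

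Many costs of interest, such as exact penalties, total variation and worst-case costs, are not smooth. Delayed subgradient methods are known to converge when an entire subgradient is computed at one outdated point \cite{NBB}. Asynchronous block methods converge when the nonsmooth part is separable \cite{DEU,TSV}, and block subgradient steps with asynchronous activation are studied in \cite{LSN}. The closest work to ours is that of Kungurtsev, Egan, Chatterjee and Alistarh \cite{KECA}. They treat nonseparable nonsmooth objectives with partitioned variables and bounded delays. They obtain block-wise stationarity, and point out that this is weaker than stationarity. The difficulty is that blocks of subgradients taken at different points need not form a subgradient, however close the points are.

\subsection{Our Contributions}

We give a necessary and sufficient condition on the network, called \emph{balance}, under which the algorithm solves nonsmooth convex problems. Informally, the history of the information in use must not reveal which agent is using it. The resulting dichotomy has no intermediate case.
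\begin{itemize}
\item If the network is balanced, every coercive Lipschitz convex objective is minimized almost surely. Stability need not be assumed (Theorem~\ref{thm_conv}).
\item If it is not, there is a single polyhedral convex objective, with a unique minimizer, on which the cost tends to infinity almost surely. This holds for all initial points and all nonincreasing, nonsummable step sizes (Theorem~\ref{thm_div}).
\end{itemize}
Balance is a symmetry of the delays and has nothing to do with their size. When the agents use their own current estimates, as in \cite{RRQ}, it holds only if there is never any delay. On the other hand, it holds for natural networks with unbounded delays (Section~\ref{sec_cases}).

Most of the work lies in the second theorem. The imbalance may be hidden deep in the history of the network, while the objective has no access to the time, the step size or the delays. We build a convex function whose iterates measure the step size, record a piece of the history, and turn the imbalance into a steady uphill drift. Two tools are borrowed: our notion of history rests on the consistent cuts of distributed computing \cite{CL}, and Lemma~\ref{lem_series} uses Gordin's martingale decomposition \cite{Gor}.

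\section{Distributed subgradient descent over time-varying networks}

There are $D\ge2$ agents, and $x_i\in\mathbb{R}^{d_i}$. Let $\tau_{ji}(n)\in\{0,1,\dots\}$ be the age of the agent-$j$ estimate that agent-$i$ uses at time $n$. We allow $\tau_{ii}(n)>0$, and we put $\tau^*(n)\coloneqq\max_{i,j}\tau_{ji}(n)$.

\textbf{Views.} The time stamps used by agent-$i$ form the vector $t^i(n)\in\Z^D$, with $t^i_j(n)\coloneqq n-\tau_{ji}(n)$. For $t\in\Z^D$ let $x[t]\coloneqq(x_1^{t_1},\dots,x_D^{t_D})$, where $x^n\coloneqq x^0$ for $n<0$. We call $x[t^i(n)]$ the \emph{view} of agent-$i$ at time $n$. The iteration is
\begin{equation}\label{iter}
x_i^{n+1}=x_i^n-a(n)\,g_i\big(x[t^i(n)],\xi^n\big),\qquad 1\le i\le D,\ n\ge0,
\end{equation}
where\\
\textbf{(i)} $g(x,\xi)\in\partial_x f(x,\xi)$ is a measurable subgradient selection with $i^{th}$ block $g_i$,\\
\textbf{(ii)} the $\xi^n$ are i.i.d.\ samples, common to all agents as in \cite{RRQ},\\
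\textbf{(iii)} $\{a(n)\}_{n\ge0}$ is a deterministic step-size sequence.\\
We write $\one$ for the all-ones vector and $I(\cdot)$ for an indicator.

\textbf{How delays can push uphill.} Place four agents with scalar blocks on a ring, and let $\tau_{ji}$ be the distance from $j$ to $i$. Consider the norm $F=\max_k|\ell_k|$, where
\[
\ell_k(x)=-x_k+2x_{k-1}+2x_{k+1}-2x_{k+2}\qquad(\text{indices modulo }4).
\]
Let $x^n=y_n\one$, with $y_0$ large and $y_{n+1}=y_n+a(n)$. For $n\ge2$ put $\alpha=a(n-1)$ and $\alpha'=a(n-2)$. In the view of agent-$i$,
\[
\ell_i=y_{n-1}-\alpha+2\alpha',\quad \ell_{i\pm1}=y_{n-1}+2\alpha-2\alpha',\quad \ell_{i+2}=y_{n-1}-2\alpha+\alpha'.
\]
If $\alpha\le\alpha'$, then $\ell_i$ is strictly the largest, and agent-$i$ finds the partial derivative $-1$. So this sequence satisfies \eqref{iter} for all $n\ge2$, although $F(x^n)=y_n$ increases at every step.

\section{Analysis of \eqref{iter} over balanced networks}

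\subsection{Assumptions on \eqref{iter}}
\begin{itemize}
\item[\textbf{(A1)}] {\it The delay process $\{\tau(n)\}_{n\in\Z}$ is stationary, ergodic and independent of the samples. Each $t^i_j(n)$ is nondecreasing in $n$. All moments of $\tau^*(0)$ are finite.}
\item[\textbf{(A2)}] {\it For some $G<\infty$, every $f(\cdot,\xi)$ is convex and $G$-Lipschitz. The mean $F$ is finite, and $F(x)\to\infty$ as $\|x\|\to\infty$.}
\item[\textbf{(A3)}] {\it The step sizes are positive and nonincreasing, and $\sum_n a(n)=\infty$.}
\end{itemize}
We assume (A1) throughout. Given $t\in\Z^D$, start from $y=t$ and repeat the componentwise update
\begin{equation}\label{closure}
y\ \leftarrow\ \max\{y,\ t^1(y_1-1),\dots,t^D(y_D-1)\}.
\end{equation}
No entry ever exceeds $\max_jt_j$, so this stops at some $\bar t\ge t$. The steps of agent-$k$ that can influence $x[t]$ are those taken before time $\bar t_k$. The \emph{history} of $t$ is
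\[
H(t)\coloneqq\Big(t,\ \bar t,\ \big(t^k(s)\big)_{1\le k\le D,\ s<\bar t_k}\Big).
\]
Let $[H(t)]$ be obtained by subtracting $t_1$ from all the times occurring in $H(t)$. The network is \emph{balanced} if the following holds.
\begin{itemize}
\item[\textbf{(A4)}] {\it The law of $[H(t^i(0))]$ is the same for all agents $i$.}
\end{itemize}

\subsection{Remarks on the assumptions}
\begin{remark}
Monotonicity in (A1) says that an agent never returns to older information. Forwarding of time-stamped estimates over a strongly connected graph of independent, stationary, irreducible and aperiodic finite-state Markov channels gives delays with geometric tails, and satisfies (A1). Unlike \cite{RRQ}, we require stationarity and a common clock.
\end{remark}
\begin{remark}\label{rem_meas}
By induction on $s$, every $x_k^s$ with $s\le\bar t_k$ is a function of $H(t)$ and the samples. Hence so is $x[t]$.
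\end{remark}

\subsection{Preliminaries and lemmata}
Let $N_i(t)\coloneqq\#\{n\in\Z: t^i(n)=t\}$ be the number of times agent-$i$ uses $x[t]$.

\begin{lemma}\label{lem_count}
(A4) holds if and only if, for every $t\in\Z^D$, the conditional expectation $\E[N_i(t)\mid H(t)]$ does not depend on $i$.
\end{lemma}
\begin{proof}
For bounded measurable $\phi\ge0$, stationarity gives
\begin{align*}
\E\big[N_i(t)\phi([H(t)])\big]&=\sum_{n\in\Z}\E\big[I(t^i(0)=t-n\one)\,\phi([H(t^i(0))])\big]\\
&=\E\big[I(t^i(0)\in t+\Z\one)\,\phi([H(t^i(0))])\big].
\end{align*}
The countably many events $\{t^i(0)\in t+\Z\one\}$ form a partition and are determined by $[H(t^i(0))]$. Both implications follow.
\end{proof}

Let $\bar g(x)\coloneqq\E_\xi\, g(x,\xi)\in\partial F(x)$.

\begin{lemma}\label{lem_series}
Assume (A1)--(A4) and $\sum_na(n)^2<\infty$. Fix $i$ and put $\Delta_n\coloneqq\bar g(x[t^i(n)])-\bar g(x[t^1(n)])$. Then $\sum_na(n)\Delta_n$ converges almost surely.
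\end{lemma}
\begin{proof}
Let $\mathcal F_m\coloneqq\sigma(\tau(s),\xi^s:s<m)$ and $J(m)\coloneqq\#\{n\ge m:n-\tau^*(n)<m\}$. Then
\[
\|J(m)\|_{L^2}\le\sum_{r\ge0}P(\tau^*(0)>r)^{1/2}<\infty .
\]
For $0\le m<N$ and any agent $k$, the sets $[m,N)$ and $\{n:m\le\min_jt^k_j(n)<N\}$ differ in at most $J(m)+J(N)$ elements. Therefore
\[
\Big\|\sum_{n=m}^{N-1}\bar g(x[t^k(n)])-\sum_{t:\ m\le\min_jt_j<N}N_k(t)\,\bar g(x[t])\Big\|\le G\big(J(m)+J(N)\big).
\]
If $\min_jt_j\ge m$, then $H(t)$ determines all delays before time $m$. By Remark~\ref{rem_meas}, for $A\in\mathcal F_m$ the vector $I(A)\bar g(x[t])$ is then a function of $H(t)$ and the samples. The samples are independent of the delays. So by Lemma~\ref{lem_count}, the conditional expectation of the second sum given $\mathcal F_m$ does not depend on $k$. Taking $k=i$ and $k=1$ gives
\[
\sup_{m<N}\Big\|\sum_{n=m}^{N-1}\E[\Delta_n\mid\mathcal F_m]\Big\|_{L^2}<\infty .
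\]
Since $a(n)\downarrow0$, summation by parts shows that $\Gamma_m\coloneqq\sum_{n\ge m}a(n)\E[\Delta_n\mid\mathcal F_m]$ converges in $L^2$, with $\|\Gamma_m\|_{L^2}=O(a(m))$. In particular $\Gamma_m\to0$ a.s. The vectors $a(m)\Delta_m+\Gamma_{m+1}-\Gamma_m$ are martingale differences with $L^2$ norm $O(a(m))$. Their sum converges a.s., which proves the lemma.
\end{proof}

\subsection{Convergence analysis of \eqref{iter}}
\begin{theorem}\label{thm_conv}
Assume (A1)--(A4) and $\sum_na(n)^2<\infty$. Then, from every initial point, $\dist(x^n,\operatorname{argmin}F)\to0$ almost surely.
\end{theorem}
\begin{proof}
The sampling errors $g_i(x[t^i(n)],\xi^n)-\bar g_i(x[t^i(n)])$ are bounded martingale differences. Together with Lemma~\ref{lem_series}, this gives
\[
x^{n+1}=x^n-a(n)\big(\bar g(y^n)+e^n\big),\qquad y^n\coloneqq x[t^1(n)],
\]
where $\sum_na(n)e^n$ converges a.s. Monotonicity and square summability give $a(n)=o(n^{-1/2})$. By the Borel--Cantelli lemma, $\tau^*(n)\le\sqrt n$ eventually. Hence $y^n-x^n\to0$.

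Put $\tilde x^n\coloneqq x^n-\sum_{s\ge n}a(s)e^s$. Then $\tilde x^{n+1}=\tilde x^n-a(n)\bar g(y^n)$ and $\tilde x^n-y^n\to0$. For $\varrho_n\coloneqq\dist(\tilde x^n,\operatorname{argmin}F)$, the subgradient inequality at $y^n$ yields
\[
\varrho_{n+1}^2\le\varrho_n^2-2a(n)\big(F(\tilde x^n)-\min F-o(1)\big).
\]
Fix $\epsilon>0$. By coercivity there is $c>0$ such that, for large $n$, $\varrho_n\ge\epsilon$ implies $\varrho_{n+1}^2\le\varrho_n^2-c\,a(n)$. Also $|\varrho_{n+1}-\varrho_n|\le Ga(n)\to0$. Since $\sum_na(n)=\infty$, we get $\limsup_n\varrho_n\le\epsilon$.
\end{proof}

\section{Analysis of \eqref{iter} over unbalanced networks}

We now assume that (A4) fails. We first find a finite pattern in the history that one agent sees more often than another. We then design coordinates whose iterates detect this pattern. Finally we let the two agents push two further coordinates in opposite directions whenever they see it. Their pushes would cancel if they had the same view. Here they do not.

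\subsection{A finite witness of imbalance}
Let $A_{jk}(p)\coloneqq\min\{n:t^k_j(n)\ge p\}$. By (A1), it is a.s.\ finite, it is at least $p$, it tends to $-\infty$ with $p$, and
\begin{equation}\label{arrival}
t^k_j(n)\ge p\iff n\ge A_{jk}(p).
\end{equation}
A \emph{route} is a sequence $\omega=(j_0,m_1,j_1,\dots,m_q,j_q)$, $q\ge0$, of agents $j_l$ and integer waiting times $m_l\ge1$. Its last agent is denoted by $e(\omega)$. For a starting time $s\in\Z$, define the arrival times
\[
T_s(j)\coloneqq A_{jj}(s+1),\qquad T_s(\omega,m,k)\coloneqq A_{e(\omega)k}\big(T_s(\omega)+m\big).
\]
The \emph{record} of $t\in\Z^D$ is the family
\[
R_s(t)\coloneqq\big((t_{e(\omega)}-T_s(\omega))_+\big)_\omega .
\]
Since $T_s(\omega)>s+\sum_lm_l$, a record has finitely many nonzero entries. So there are countably many possible records.

\begin{lemma}\label{lem_witness}
There are agents $i,i'$, a finite set $\Omega$ of routes that contains $(1)$ and is closed under prefixes, and a vector $c^*\in\{0,1,\dots\}^\Omega$ with $c^*_{(1)}\ge1$ and some entry equal to $0$, such that the counts
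\[
X_j(s)\coloneqq\#\{n:R_s(t^j(n))|_\Omega=c^*\}
\]
have finite means $\mu_j$, and $\mu_i>\mu_{i'}$.
\end{lemma}
\begin{proof}
For a set $\mathcal R$ of records, stationarity gives
\[
\nu_i(\mathcal R)\coloneqq\E\#\{n:R_0(t^i(n))\in\mathcal R\}=\E\#\{s:R_s(t^i(0))\in\mathcal R\}.
\]
We show that the restriction of $\nu_i$ to the records $R$ with $R_{(1)}\ge1$ determines the law of $[H(t^i(0))]$, by a rule that does not depend on $i$.

\emph{Step 1.} Let $U(t)$ consist of $\bar t-t$ and of the numbers $\bar t_j-t^k_j(\bar t_k-r)$ for all $j,k$ and $r\ge1$. Let $U_l(t)$ be the part with $r\le l$. We have
\[
\bar t_j-t^k_j(\bar t_k-r)-r=\bar t_j-\bar t_k+\tau_{jk}(\bar t_k-r).
\]
By the ergodic theorem, the average over $r$ is a.s.\ $\bar t_j-\bar t_k+\E\tau_{jk}(0)$. So $U(t)$ determines all the differences $\bar t_j-\bar t_k$, and hence determines $[H(t)]$.

\emph{Step 2.} By \eqref{closure} and \eqref{arrival}, $T_s(\omega)+m\le\bar t_{e(\omega)}$ holds if and only if either the entry of $R_s(t)$ at $\omega$ is at least $m$, or the entry at some route $(\omega,m,k_1,1,k_2,\dots,1,k_q)$, $q\ge1$, is positive. So the record determines $(t_j-T_s(j))_+$, $(\bar t_j-T_s(j))_+$ and
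\[
\big(t^k_j(\bar t_k-r)-T_s(j)\big)_+=\#\{m\ge1:T_s(j,m,k)+r\le\bar t_k\}.
\]
As $s\to-\infty$ we have $T_s(j)\to-\infty$. Taking differences, we obtain a deterministic map $\Phi_l$ such that $\Phi_l(R_s(t))=U_l(t)$ for all sufficiently negative $s$.

\emph{Step 3.} Let $t=t^i(0)$ and $S_\Lambda\coloneqq\{s:1\le t_1-T_s(1)\le\Lambda\}$. By \eqref{arrival}, this is the interval $[t^1_1(t_1-\Lambda-1),\,t^1_1(t_1-1))$ of negative integers. Thus
\[
|S_\Lambda|=\Lambda+\tau_{11}(t_1-\Lambda-1)-\tau_{11}(t_1-1).
\]
Split according to the value of $t_1$ and apply the Cauchy--Schwarz inequality. Each of the last two terms then has mean at most $\|\tau^*(0)\|_{L^2}\sum_rP(\tau_{1i}(0)=r)^{1/2}<\infty$. Hence $|S_\Lambda|/\Lambda\to1$ in $L^1$. By Step 2 and uniform integrability,
\[
P\big(U_l(t^i(0))=u\big)=\lim_{\Lambda\to\infty}\Lambda^{-1}\,\nu_i\{R:1\le R_{(1)}\le\Lambda,\ \Phi_l(R)=u\}.
\]
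With Step 1, this proves the claim.

Since (A4) fails, there are $i,i'$ and a record $\rho$ with $\rho_{(1)}\ge1$ and $\nu_i\{\rho\}>\nu_{i'}\{\rho\}$. For finite $\Omega\ni(1)$, the sets $\{R:R|_\Omega=\rho|_\Omega\}$ have finite measure by Step 3. They decrease to $\{\rho\}$ as $\Omega$ increases. So $c^*\coloneqq\rho|_\Omega$ works for a large enough $\Omega$.
\end{proof}

\subsection{Averages weighted by the step sizes}
The \emph{weighted averages} of a sequence $y_n$ are $\sum_{n<N}a(n)y_n/\sum_{n<N}a(n)$. For a set $\mathcal A$ of times, $\dens\mathcal A$ is the upper limit of the weighted averages of its indicator. We use two consequences of (A3).
\begin{itemize}
\item[\textbf{(D1)}] By summation by parts, a Ces\`aro limit is also the limit of the weighted averages. So the ergodic theorem for the joint process $(\tau(n),\xi^n)$, and the strong law for bounded martingale differences, hold for weighted averages. Suppose in particular that, given all delays and the samples before time $n$, membership of $n$ in $\mathcal A$ is known, and that $\xi^n$ then places $n$ in $\mathcal A'$ with probability at most $\delta$. Then $\dens(\mathcal A\cap\mathcal A')\le\delta\dens\mathcal A$ a.s.
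\item[\textbf{(D2)}] For fixed $r$ we have $\sum_n(a(n)-a(n+r))<\infty$. So shifting a set does not change its density. Also $\{n:a(n-r)>(1+\epsilon)a(n+r)\}$ has density zero for every $\epsilon>0$.
\end{itemize}
All statements about densities below hold almost surely.

\subsection{A machine that computes records}\label{sec_machine}
Take $\Omega$ and $c^*$ from Lemma~\ref{lem_witness}. Fix an odd $K\ge9$ such that $K/2$ exceeds all entries of $c^*$ and all waiting times in $\Omega$. We shall also use the construction with $\Omega=\emptyset$. Let $B$ be a large integer and
\[
\kappa\coloneqq B^{-20},\qquad W\coloneqq B^2/\kappa=B^{22},\qquad 0<\delta\le B^{-30}.
\]
Constants $C$ and $O(\cdot)$ depend only on $D$, $\Omega$ and $K$.

\textbf{Registers.} A \emph{register} is a scalar variable $r$, owned by one agent, that obeys
\begin{equation}\label{register}
r^{n+1}=r^n+a(n)\big(b_n-\kappa\sigma_n+p_n\big),\qquad b_n\in[0,1],\quad|p_n|\le\delta^2.
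\end{equation}
Here $\sigma_n$ is the sign of $r$ in its owner's view at time $n$, and any number in $[-1,1]$ if the viewed value is $0$. We call $b_n$ the \emph{drive}. Each $r^n$ is a function of the delays and of the samples before time $n$. Section~\ref{sec_obj} realizes \eqref{register} as a part of \eqref{iter}.

\textbf{The machine.} Each agent-$j$ owns a \emph{marker} $u_j$. All markers have the drive $\chi_n$, a Bernoulli$(\delta)$ component of $\xi^n$. A time with $\chi_n=1$ is a \emph{kick}. For each $\omega\in\Omega$, agent $e(\omega)$ owns a \emph{counter} $c_\omega$. Its drive is $1$ if $L_\omega>0$ and $0$ if $L_\omega<0$ in the owner's view, where
\[
L_{(j)}\coloneqq K\big(u_j-\tfrac12v\big)-c_{(j)},\qquad L_{(\omega,m,k)}\coloneqq K\big(c_\omega-(m-\tfrac12)v\big)-c_{(\omega,m,k)}.
\]
The register $u_j$, respectively $c_\omega$, is the \emph{parent} of the counter. The \emph{unit signal} $v$ is a linear function of the block of agent-$1$. It is built in Lemma~\ref{lem_unit} so that $v^n\approx a(n)$. Let $h$ be the number of generations of registers, so that $h=1$ if $\Omega=\emptyset$. For $\Omega\ne\emptyset$, the output of the machine is the convex function
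\[
Y\coloneqq\max\Big\{|u_1-v|,\ \max_{\omega\in\Omega}|c_\omega-c^*_\omega v|\Big\}-\tfrac12v .
\]

\textbf{Regular times and episodes.} A time $n\ge2W$ is \emph{regular} if all $n'$ with $|n'-n|\le2W$ satisfy
\[
\tau^*(n')\le B,\qquad|a(n')/a(n)-1|\le\delta^2,\qquad|v^{n'}/a(n')-1|\le\delta^2 .
\]
The last condition is omitted if $\Omega=\emptyset$. A register is \emph{at rest} at time $n$ if $|r^n|\le6\kappa Ba(n)$. A kick $s$ is \emph{normal} if $s$ is regular, all registers are at rest throughout $[s-B,s]$, and there is no kick in $(s,s+W]$. The interval $[s,s+W)$ is then an \emph{episode}. Episodes are disjoint, and we denote their union by $\mathcal E$.

Let $n$ be regular or lie in an episode. Since drives are nonnegative, the viewed value of a register is at most $r^n+2\kappa Ba(n)$. This gives the first of the following facts, and the second follows by symmetry.
\begin{itemize}
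\item[\textbf{(R1)}] If $r^n<-2\kappa Ba(n)$, then $r^{n+1}\ge r^n+\kappa a(n)/2$. Otherwise $r^{n+1}\ge-4\kappa Ba(n)$.
\item[\textbf{(R2)}] If the drive vanishes on $[n-B,n]$, then (R1) also holds for $-r$.
\end{itemize}

\begin{lemma}\label{lem_episode}
For large $B$, every normal kick $s$ has the following properties.
\begin{itemize}
\item[(a)] $u_j^n/a(n)=(1-\kappa(n-s))_++O(\kappa B)$ for $s<n\le s+W$.
\item[(b)] All drives vanish on $[s+W-B,s+W)$, and every register satisfies $|r^n|\le5\kappa Ba(n)$ on $[s+W-B,s+W]$.
\item[(c)] Let $\Omega\neq\emptyset$ and fix an agent $j$. All $n$ with $R_s(t^j(n))|_\Omega=c^*$ lie in the episode. At these times $Y\le-0.4\,a(n)$ in the view of agent-$j$. At all other times of the episode $Y\ge0.4\,a(n)$ in this view.
\end{itemize}
\end{lemma}
\begin{proof}
We measure all values in units of $a(s)$. By (R1), all registers stay above $-O(\kappa B)$.

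(a) A marker equals $1+O(\kappa B)$ on $[s+1,s+B+1]$. It then decreases by $\kappa+O(\delta^2)$ per step until it is $O(\kappa B)$, and it stays so by (R2). The accumulated error is $O(W\delta^2)=O(\kappa)$.

(b) A counter is driven only when its viewed value is at most $K$ times the viewed value of its parent. It exceeds its viewed value by at most $2B$. By induction over the generations, all registers stay below $CB$. From $B$ steps after the parent has settled below $1/4$, we have $L_\omega<0$, so the drive vanishes. By (R1) and (R2), within $CB/\kappa$ further steps the counter satisfies the bound in (b), and it continues to do so. Starting from (a), all generations settle within $CB^{21}<W-B$ steps.

(c) Consider the ideal machine with $\kappa=p_n=0$ and $a=v=1$, which is zero up to time $s$ and is kicked only at $s$. Its markers are $I(n>s)$ and its counters $\hat c_\omega$ are integers. As $K$ is odd, it always has $|L_\omega|\ge1/2$. We claim that
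\begin{equation}\label{ideal}
\min\{\hat c^{\,n}_\omega,K/2\}=\min\{(n-T_s(\omega))_+,K/2\}.
\end{equation}
Suppose this holds for $\omega$, and let $\omega'=(\omega,m,k)\in\Omega$. By \eqref{arrival}, agent-$k$ sees $\hat c_\omega\ge m$ exactly from time $T_s(\omega')$ on. Before that time $L_{\omega'}<0$. From that time on $L_{\omega'}>0$ as long as $\hat c_{\omega'}<K/2$. This gives \eqref{ideal} for $\omega'$. The same argument with the marker as parent treats the routes $(j)$, which proves the claim.

Delays near $s$ are at most $B$, so $T_s(\omega)\le s+CB$ for $\omega\in\Omega$. Hence there is $s_1\le s+CB$ such that all entries of $R_s(t^j(n))|_\Omega$ exceed $K/2$ for $n\ge s_1$. For $n\le s$ they are all zero. This proves the first assertion.

By induction on $n\le s_1$, the actual registers are within $O(\kappa B)$ of the ideal ones and have the same drives. Indeed, each step adds an error of at most $2\kappa$, and an error $O(\kappa B)$ cannot change the sign of any $L_\omega$. By \eqref{ideal}, the viewed ideal counters equal $c^*$ exactly when $R_s(t^j(n))|_\Omega=c^*$. In that case the viewed ideal marker $u_1$ is $1$, because $c^*_{(1)}\ge1$, and the ideal output is $-1/2$. Otherwise it is at least $1/2$. This proves (c) up to time $s_1$.

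For $s_1<n\le s+2/\kappa$, take $\omega$ with $c^*_\omega=0$. The viewed value of $c_\omega$ is at least $K/2-3\ge1$, since a register loses at most $1.1\kappa$ per step. For later times in the episode, the viewed $u_1$ is $O(\kappa B)$ by (a). In both cases $Y\ge1/2-O(\kappa B)$.
\end{proof}

The next lemma shows that, from any initial state, the machine is almost always at rest or in an episode. Let $\mathcal K$ be the set of kicks, so that $\mathcal K\setminus\mathcal E$ is the set of kicks that are not normal. Let $\mathcal U$ be the set of times at which some register is not at rest.

\begin{lemma}\label{lem_dens}
Let $B$ be large, and suppose that the irregular times have density at most $\delta^2$. Then
\[
\dens(\mathcal K\setminus\mathcal E)\le CBW^h\delta^2,\qquad\dens(\mathcal U\setminus\mathcal E)\le CBW^{2h}\delta^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal N$ be either $\emptyset$ or $\mathcal E$. For a register $r$ put
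\begin{gather*}
\mathcal P_r^+\coloneqq\{n\notin\mathcal N:r^n>6\kappa Ba(n)\},\qquad\mathcal P_r^-\coloneqq\{n:r^n<-6\kappa Ba(n)\},\\
\mathcal Q_r\coloneqq\{n\notin\mathcal N:b_n\ne0\}.
\end{gather*}
We first show that
\begin{equation}\label{return}
\dens\mathcal P_r^+\le\frac C\kappa\big(\delta^2+B\dens\mathcal Q_r\big),\qquad\dens\mathcal P_r^-\le\frac C\kappa\,\delta^2 .
\end{equation}
Call $n\notin\mathcal N$ quiet if it is regular and the drive vanishes on $[n-B,n]$. By (D2) and Lemma~\ref{lem_episode}(b), the other times outside $\mathcal N$ have density at most $\delta^2+(B+1)\dens\mathcal Q_r$.

Let $V_n\coloneqq(r^n-5\kappa Ba(n))_+$. The following bounds hold up to the summable terms $5\kappa B(a(n)-a(n+1))$. At a quiet time $V$ does not increase, by (R2), and it decreases by at least $\kappa a(n)/2$ if $n\in\mathcal P^+_r$. At any other time it increases by at most $2a(n)$. Across a whole episode it does not increase, since it vanishes at the end. Summing, and using $V\ge0$, gives the first bound in \eqref{return}. The second follows in the same way from $(-r^n-5\kappa Ba(n))_+$ and (R1), which holds at every regular time.

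For a marker, $\mathcal Q_r=\mathcal K\setminus\mathcal N$. A counter $r$ with parent $r'$ can be driven at a regular time $n$ only if, at some time in $[n-B,n]$, either $r'$ is above its rest range or $r$ is below it. Using Lemma~\ref{lem_episode}(b) again,
\[
\dens\mathcal Q_r\le\delta^2+(B+1)\big(\dens\mathcal P^+_{r'}+\dens\mathcal P^-_r\big).
\]
Since $W=B^2/\kappa$, induction over the generations gives
\begin{equation}\label{pass}
\dens(\mathcal U\setminus\mathcal N)\le CW^h\big(\delta^2+\dens(\mathcal K\setminus\mathcal N)\big).
\end{equation}
With $\mathcal N=\emptyset$ we get $\dens\mathcal U\le CW^h\delta$. By (D1) and (D2), the kicks $s$ for which $[s-B,s]$ meets $\mathcal U$ have density at most $CBW^h\delta^2$. The kicks followed by another within $W$ steps have density at most $W\delta^2$, and the irregular ones at most $\delta^2$. This proves the first claim. The second is \eqref{pass} with $\mathcal N=\mathcal E$.
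\end{proof}

Machines with $\Omega=\emptyset$ need no unit signal, so we can use them to produce one.

\begin{lemma}\label{lem_unit}
Take $B^{12}$ machines with $\Omega=\emptyset$, $\delta=B^{-30}$ and independent kicks. Let $v$ be the sum of their markers $u_1$, divided by $M\coloneqq B^{12}\delta\sum_{q\ge1}(1-\kappa q)_+$. For every $\eta>0$ and all large $B$,
\[
\dens\{n:|v^n/a(n)-1|>\eta\}\le\eta .
\]
The required size of $B$ does not depend on the step sizes or the initial state.
\end{lemma}
\begin{proof}
By (D1), (D2) and (A1), the irregular times have density at most $(4W+1)P(\tau^*(0)>B)\le\delta^2$. So Lemma~\ref{lem_dens} applies with $h=1$.

For one machine let $\psi(n)\coloneqq\sum_{s<n}\chi_s(1-\kappa(n-s))_+$. Discard $\mathcal U\setminus\mathcal E$ and the $1/\kappa$ steps after each kick that is not normal. These times have density $O(BW^2\delta^2)=O(B^{-15})$. At all other times $u_1^n/a(n)=\psi(n)+O(\kappa B)$, by Lemma~\ref{lem_episode}(a) or because the marker is at rest and $\psi(n)=0$.

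Let $\Psi(n)$ be the sum of $\psi(n)$ over the machines. Since $M\sim B^2/2$, outside a set of density $O(B^{-3})$ we have
\[
v^n/a(n)=\Psi(n)/M+O(B^{-9}).
\]
For $n\ge1/\kappa$, the sequence $\Psi(n)$ is stationary and ergodic, with mean $M$ and variance at most $M$. Chebyshev's inequality and (D1) finish the proof.
\end{proof}

\subsection{The objective and divergence of \eqref{iter}}\label{sec_obj}

Take a main machine with $\Omega$ and $c^*$ from Lemma~\ref{lem_witness}, a large $B$, and $\delta\coloneqq B^{-44h-3}$. Thus
\begin{equation}\label{small}
B^2W^{2h}\delta^2=\delta/B.
\end{equation}
Its unit signal comes from Lemma~\ref{lem_unit}, applied with $\eta=\delta^2/(10W)$ and a much larger parameter $B'$ in place of $B$. For large $B$, the irregular times of the main machine then have density at most
\[
(4W+1)\big(P(\tau^*(0)>B)+\eta\big)\le\delta^2 .
\]

Each register $r$ of each machine is stored in its owner's block as the coordinate $\theta_rr$, for a weight $\theta_r>0$. Let $\kappa_r,\delta_r$ be the parameters of its machine. Put $\varphi_r\coloneqq-\chi r$ for a marker with kick variable $\chi$, and $\varphi_r\coloneqq(L_\omega)_+$ for the counter $c_\omega$. The agents $i$ and $i'$ of Lemma~\ref{lem_witness} own one more coordinate each, $w$ and $w'$, and we set $z\coloneqq w-w'$. The sample $\xi$ consists of the independent kick variables and an independent $\zeta$, uniform on $\delta^2\Z\cap[-\frac14,\frac14]$. Define
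\begin{multline}\label{objective}
f(x,\xi)\coloneqq\sum_r\theta_r^2\big(\kappa_r|r|+\varphi_r\big)\\
+\lambda\Big(\max\{z,Y\}+2|z-\zeta v|+\delta^2|w|+\delta^2|w'|\Big).
\end{multline}
This function is convex, polyhedral and positively homogeneous in $x$.

List the auxiliary markers first, then the main markers, then the counters by generation. Each $\varphi_r$ involves only $r$ and earlier registers. By the sum rule for subdifferentials, \eqref{iter} takes the form \eqref{register} for every subgradient selection. The perturbation $p_n$ comes from the later terms, and is at most a constant times
\[
\theta_r^{-2}\Big(\lambda+\sum_{r'\text{ after }r}\theta_{r'}^2\Big).
\]
The constant does not depend on the weights or on $\lambda$. We choose the weights one after another, and finally $\lambda\in(0,\delta^2/B]$, so small that $|p_n|\le\delta_r^2$ for all $r$. Then Lemmas \ref{lem_episode}--\ref{lem_unit} apply.

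\begin{theorem}\label{thm_div}
Assume (A1), and suppose that (A4) fails. Then there are block dimensions, a finite-valued $\xi$, a polyhedral objective satisfying (A2) with a unique minimizer, and $c>0$ with the following property. For every initial point, every subgradient selection and every step-size sequence satisfying (A3), almost surely
\[
F(x^N)\ \ge\ c\sum_{n<N}a(n)\qquad\text{for all large }N.
\]
\end{theorem}
\begin{proof}
We use \eqref{objective}. Since $\E\zeta=0$, we have
\[
\max\{z,Y\}+2\E|z-\zeta v|\ge z+2|z|\ge0 .
\]
Also $\E\varphi_r\ge-\delta_r|r|$ and $\delta_r<\kappa_r$. So $F(0)=0$ and $F(x)\ge c_0\|x\|$ for some $c_0>0$. It remains to show that $w+w'$ drifts to $-\infty$ at a linear rate. We have
\begin{equation}\label{ww}
\begin{aligned}
w^{n+1}&=w^n-\lambda a(n)\big(\gamma_i(n)+2\pi_i(n)+O(\delta^2)\big),\\
w'^{\,n+1}&=w'^{\,n}+\lambda a(n)\big(\gamma_{i'}(n)+2\pi_{i'}(n)+O(\delta^2)\big).
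\end{aligned}
\end{equation}
Here $\gamma_j(n)\in[0,1]$ is $1$ if $z>Y$ and $0$ if $z<Y$ in the view of agent-$j$, and $\pi_j(n)\in[-1,1]$ is a sign of $z-\zeta^nv$ in that view. At a regular time, every view shows $z=z^n+O(\delta^2)a(n)$ and $v=(1+O(\delta^2))a(n)$.

\emph{Step 1: $z$ stays small.} We always have $|z^{n+1}-z^n|\le7\lambda a(n)$. If $n$ is regular and $|z^n|>0.28\,a(n)$, then $\pi_i(n)$ and $\pi_{i'}(n)$ both equal the sign of $z^n$, so $|z^{n+1}|\le|z^n|-\lambda a(n)$. Summing the increments of $(|z^n|-0.3\,a(n))_+$, as in Lemma~\ref{lem_dens}, gives
\[
\dens\{n:|z^n|>0.35\,a(n)\}=O(\delta^2).
\]

\emph{Step 2: the terms $\pi$ cancel.} At a regular time, $\pi_i(n)\ne\pi_{i'}(n)$ requires $|\zeta^n-z^n/a(n)|\le C\delta^2$. Given the delays and the earlier samples, this has probability $O(\delta^2)$. By (D1), $\pi_i(n)=\pi_{i'}(n)$ outside a set of density $O(\delta^2)$.

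\emph{Step 3: the terms $\gamma$ count the pattern.} For $j\in\{i,i'\}$, let $I_j(n)=1$ if $R_s(t^j(n))|_\Omega=c^*$ for some normal kick $s$, and $I_j(n)=0$ otherwise. Let $n$ be regular with $|z^n|\le0.35\,a(n)$. If $n\in\mathcal E$, then $\gamma_j(n)=I_j(n)$ by Lemma~\ref{lem_episode}(c). If $n\notin\mathcal E$ and $[n-B,n]$ avoids $\mathcal U\setminus\mathcal E$, then the viewed $u_1$ is at rest, by Lemma~\ref{lem_episode}(b). So the viewed $Y$ is at least $0.4\,a(n)$, and $\gamma_j(n)=0=I_j(n)$. By Step 1, Lemma~\ref{lem_dens} and \eqref{small}, $\gamma_j=I_j$ outside a set of density $O(\delta/B)$.

The episode of a normal kick $s$ contains exactly $X_j(s)\le W$ times with $I_j=1$. By (D2), the weighted averages of $I_j$ are therefore asymptotically those of
\[
I(s\text{ is a normal kick})\min\{X_j(s),W\}.
\]
Including the other kicks changes the limit points by at most $W\dens(\mathcal K\setminus\mathcal E)=O(\delta/B)$. By (D1), the weighted averages of $\chi_s\min\{X_j(s),W\}$ converge to $\delta\,\E\min\{X_j(0),W\}$. The last expectation tends to $\mu_j$ as $B\to\infty$.

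\emph{Step 4.} Add the two lines of \eqref{ww} and use Steps 2 and 3. If $B$ was chosen large enough, depending only on the network, then almost surely
\[
\limsup_{N\to\infty}\frac{w^N+w'^{\,N}}{\sum_{n<N}a(n)}\le-\frac{\lambda\delta(\mu_i-\mu_{i'})}2<0 .
\]
Since $F(x)\ge c_0\|x\|$, the theorem follows.
\end{proof}

\section{Special Cases: Verifying Balance}\label{sec_cases}

By Theorems \ref{thm_conv} and \ref{thm_div}, iteration \eqref{iter} with square-summable step sizes satisfying (A3) minimizes all objectives satisfying (A2) if and only if the network is balanced. We now decide this for several protocols.

\begin{corollary}\label{cor}
Assume (A1).
\begin{itemize}
\item[(a)] If $\tau_{ii}\equiv0$ for all $i$, the network is balanced if and only if all delays vanish almost surely.
\item[(b)] Constant delays are balanced if and only if $\tau_{ji}=\alpha_j+\beta_i$ for some numbers $\alpha_j,\beta_i$.
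\item[(c)] If $\tau_{ji}(n)$ does not depend on $i$, the network is balanced.
\end{itemize}
\end{corollary}
\begin{proof}
Part (c) is immediate, and it includes the case of zero delays. For (a), note that $[H(t)]$ determines $t_i-t_k$. This equals $\tau_{ki}(0)\ge0$ for $t=t^i(0)$, and $-\tau_{ik}(0)\le0$ for $t=t^k(0)$. Equal laws force both to vanish. In (b), $[H(t)]$ is a deterministic one-to-one function of $t$ modulo $\Z\one$. So (A4) says that the vectors $t^i(0)$ agree modulo $\Z\one$.
\end{proof}

Part (a) covers Algorithm~1 of \cite{RRQ} with a common clock. Whatever the topology, and however rare the delays are, it diverges on some convex objective once gradients are replaced by subgradients. Part (c) covers a lossy broadcast medium in which all agents, including the sender, use the last value that was delivered. There, letting each agent use the current value of its own block turns a convergent algorithm into a divergent one.

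\textbf{Snapshots over memoryless links.} Suppose that the set of working links is drawn independently and identically at each tick, and that the links of positive probability form a strongly connected digraph. Let the agents forward all estimates they hold, old and new, with $x_j^m$ first sent at tick $m$. Let each agent use the latest iterate $x^m$ that it holds in full. The delays have geometric tails, and (A1) holds. If $Z_i(m)$ is the time at which agent-$i$ completes $x^m$, then
\[
N_i(m\one)=Z_i(m+1)-Z_i(m).
\]
This has mean $1$ and depends only on the links at ticks $m,m+1,\dots$, whereas $H(m\one)$ depends only on earlier ticks. By Lemma~\ref{lem_count}, the network is balanced.

\textbf{Snapshots over a fading link.} Consistent snapshots alone do not suffice. Let $D=2$ and $t^1(n)=n\one$. Let $t^2(n)=m\one$, where $m\le n$ is the last time at which a stationary irreducible two-state Markov channel was good. Then $H(m\one)$ carries exactly the channel states before time $m$. We have $N_1(m\one)=1$ and
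\[
\E[N_2(m\one)\mid H(m\one)]=\frac{P(\text{good at }m\mid\text{state at }m-1)}{P(\text{good at }m)} .
\]
So this network is balanced if and only if the channel has no memory.

\section{Conclusions}
We characterized the stationary ergodic networks, with finite delay moments, over which distributed delayed subgradient descent solves all coercive Lipschitz convex problems. The criterion is that all agents see the same law of causal histories. When it holds, unbounded delays are harmless. When it fails, one fixed polyhedral objective defeats every nonincreasing, nonsummable step-size sequence.

The objective of Theorem~\ref{thm_div} has large dimension and uses the fact that the agents share their samples. We have not determined the exact condition for blocks of a prescribed dimension, for independent local samples, or for agents with separate clocks.

\end{document}
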